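# The Optimal Rate of Normal Approximation for Distributed Stochastic Optimization with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an estimator of the performative stable solution can approach its efficient normal limit when $n$ networked agents each draw $K$ samples from decision-dependent distributions. For mean fields with a Lipschitz Jacobian, the minimax rate in convex distance is $\ln N/\sqrt N$, where $N=nK$. For the upper bound, we propose DSGTD-BD, a gradient tracking method with a balanced deployment scheme that steers the sum of all observed gradients towards zero. It evaluates one gradient per sample and estimates no Jacobian. At every agent, its normal approximation error is at most $C_0\ln K/\sqrt{nK}+\mathcal O(K^{-2/3}\ln^2K)$, where $C_0$ does not depend on the network. Polyak–Ruppert averaging with polynomial step sizes is limited to $K^{-1/4}$, even for one agent and static data. For the lower bound, we show that no procedure can remove the logarithm, even with centralized data and unlimited computation. This holds in a Gaussian mean model whose static version has approximation error zero.

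**Key words.** Decision-dependent distributions, gradient tracking, performative stable solution, Berry–Esseen bound, minimax lower bound.

## 1 Introduction

In many learning and control problems, the data react to the decision that is deployed [16]. When $n$ agents seek a common decision, this leads to distributed stochastic optimization with decision-dependent distributions (distributed SO-DD),
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n \mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)].\tag{1}$$
Agent $i$ can sample from $\mathcal D_i(x)$ only by deploying $x$. A standard target is the performative stable solution $x_{ps}$, which is optimal for the distributions that it induces. It is the root of
$$R(x):=\frac1n\sum_{i=1}^nR_i(x),\qquad R_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}[\nabla\ell_i(x;\xi)].$$

The first-order theory of this problem is well developed. Li, Yau and Wai [13] prove an $\mathcal O(1/K)$ rate for distributed stochastic gradient descent with greedy deployment. For one agent, Cutler, Díaz and Drusvyatskiy [6] extend the central limit theorem of Polyak and Juditsky [17] and show that its covariance is locally minimax optimal. Our starting point is the work of Deng and Liu [7], whose method DSGTD-GD combines gradient tracking [18] with greedy deployment. They show that the averaged iterate $\hat x_i$ of every agent satisfies
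$$\sqrt{nK}\,(\hat x_i-x_{ps})\xrightarrow{d}\mathcal N(0,V),\qquad V:=J^{-1}\Sigma J^{-\top},\tag{2}$$
where $J:=\nabla R(x_{ps})$ and $\Sigma:=\frac1n\sum_i\mathrm{Cov}_{\xi\sim\mathcal D_i(x_{ps})}(\nabla\ell_i(x_{ps};\xi))$. They leave open both statistical inference and a theoretical comparison of distributed methods. Related inference problems are studied in [8, 23] for performative prediction and in [14] for decentralized stochastic gradient descent.

The usefulness of (2) depends on its rate, and the rates known for averaging are slow even for one agent and static data. With step sizes of order $k^{-a}$, Sheshukova et al. [20] obtain $K^{-1/4}$ in convex distance at $a=3/4$. Belomestny, Naumov and Samsonov [3] show that no choice of $a$ does better in general; see also [22]. For linear problems, the rate improves to $K^{-1/3}$ up to logarithms [5].

With static data there are ways around this barrier. M-estimators attain $K^{-1/2}$ [19], the multiplier bootstrap avoids the limit (2) [20], and recursive variance reduction improves the higher-order terms [12]. All of these evaluate one sample at several decisions. In problem (1), doing so reveals the Hessian of the loss but misses the part of $J$ caused by the distribution shift. Adaptive Robbins–Monro procedures [11, 21] instead learn $J$ from the responses to different decisions, and its estimation error then enters the remainder.

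We therefore ask for the best rate in (2) that any procedure can achieve under decision dependence, and whether a network can achieve it. Our contributions are as follows.

- We propose distributed stochastic gradient tracking descent with balanced deployment (DSGTD-BD). Under a second moment condition, its output differs from the efficient linear statistic by $\mathcal O(\ln K/K)$ in expectation (Theorem 1).

- Under sub-Gaussian noise, a warm-started version satisfies (2) with error $C_0\ln K/\sqrt{nK}+C K^{-2/3}\ln^2K$ in convex distance (Theorem 2). The constant $C_0$ is independent of the network size, the spectral gap and the heterogeneity, and $C$ is polynomial in them. To our knowledge, the rate is new even for one agent and static data among methods that use one gradient evaluation per sample. It yields confidence intervals without covariance estimation (Corollary 1). We also show that removing gradient tracking introduces a network-dependent bias of order $\ln K/K$ (Proposition 1).

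- We prove matching lower bounds for all procedures (Theorem 3). In a Gaussian mean model, a procedure whose approximation error on static problems is at most $\delta$ must have median bias of order at least $\ln(1/\delta)/\sqrt N$ on some problem. Hence the minimax rate in (2) is $\ln N/\sqrt N$, and the classical Berry–Esseen rate is unattainable.

The idea is easiest to see for one agent. Let $g_k=R(x_k)+e_k$ be the observed gradients and let $\hat x$ be the average of the deployed decisions. Summing the linearization of $R$ gives
$$KJ(\hat x-x_{ps})=-\sum_k e_k+\sum_k g_k+\mathcal O\Big(\sum_k\|x_k-x_{ps}\|^2\Big).$$
With step sizes $k^{-a}$, the last two terms have orders $K^{a/2}$ and $K^{1-a}$, so reducing one increases the other. However, $\sum_k g_k$ is observable and can be controlled by feedback. Balanced deployment makes both terms $\mathcal O(\ln K)$.

Several ingredients have earlier sources. The logarithmic cumulative error of $1/k$ step sizes is classical [9, 11]. The second half of our scheme can be read as dual averaging [15] with a decreasing weight. Dividing an accumulated imbalance by the remaining time is familiar from re-solving heuristics in revenue management [10], and a vanishing average gradient is studied as a goal in its own right in [1].

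Section 2 presents the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. Appendix A collects standard probabilistic tools.

We write $\|\cdot\|$ for the Euclidean norm of a vector or of a finite real sequence, and $\|\cdot\|_2$ for the spectral norm. A bold letter $\mathbf x\in\mathbb R^{n\times d}$ has rows $x_i^\top$, and
$$\bar x:=\frac1n\sum_ix_i,\qquad \mathbf x^\perp:=\mathbf x-\mathbf 1\bar x^\top,\qquad |\mathbf x|^2:=\frac1n\sum_i\|x_i\|^2=\|\bar x\|^2+|\mathbf x^\perp|^2.$$
The convex distance between a random vector $T$ and a law $\nu$ is $d_{\mathcal C}(T,\nu):=\sup_A|\mathbf P(T\in A)-\nu(A)|$, where $A$ ranges over convex Borel sets. The standard normal distribution function and density are $\Phi$ and $\varphi$.

## 2 Preliminaries and algorithms

The agents $\mathcal V=\{1,\dots,n\}$ communicate through a weight matrix $\mathbf W=[w_{ij}]$, where $w_{ij}>0$ only if agent $i$ can receive from agent $j$.

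**Assumption 1. [Weight matrix]** The matrix $\mathbf W$ is nonnegative and doubly stochastic, and $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|_2<1$.

Symmetry is not required, and $n=1$ is allowed. With $p:=1-\rho$, we have
$$|\mathbf W\mathbf x^\perp|\le\rho|\mathbf x^\perp|,\qquad p|\mathbf x^\perp|\le|(\mathbf I-\mathbf W)\mathbf x^\perp|\le2|\mathbf x^\perp|.\tag{3}$$

### 2.1 DSGTD-BD

For an even horizon $K=2m$ and parameters $r,b>0$, define
$$h_k:=b+\min\{k,K-k\},\qquad \gamma_k:=\frac r{h_{k+1}},\qquad\gamma:=\frac rb,\qquad\chi_k:=\mathbf 1_{\{k\ge m\}}.$$

**Algorithm 1** DSGTD with Balanced Deployment (DSGTD-BD)

**Require:** $K=2m$, $r$, $b$, $\mathbf W$, initial decisions $x_{i,0}$, and $y_{i,-1}=g_{i,-1}=0$.

**For** $k=0,\dots,K-1$, every agent $i$ performs the following steps.

1. **Sample update:** draw $\xi_{i,k}\sim\mathcal D_i(x_{i,k})$ and set $g_{i,k}=\nabla\ell_i(x_{i,k};\xi_{i,k})$.
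2. **Gradient tracking update:** $y_{i,k}=\sum_jw_{ij}y_{j,k-1}+g_{i,k}-g_{i,k-1}$.
3. **Anchor:** if $k=m$, set $z_i=\big(bx_{i,0}+\sum_{l<m}x_{i,l}\big)/h_m$.
4. **Decision update:**
$$x_{i,k+1}=\sum_{j=1}^nw_{ij}\Big(x_{j,k}-\gamma_ky_{j,k}+\chi_k\frac{x_{j,k}-z_j}{h_{k+1}}\Big).$$

**Output:** $\hat x_i=\frac1K\sum_{k<K}x_{i,k}$.

Given the past $\mathcal F_k$, the samples of iteration $k$ are independent across agents. The first half of the algorithm is DSGTD-GD [7] with step sizes of order $1/k$. In the second half, the step sizes grow again and each iterate is pushed away from its anchor. Each agent stores $\mathcal O(d)$ numbers and communicates once per iteration. In matrix form,
$$\mathbf x_{k+1}=\mathbf W\Big(\mathbf x_k-\gamma_k\mathbf y_k+\chi_k\frac{\mathbf x_k-\mathbf z}{h_{k+1}}\Big),\qquad\mathbf y_{k+1}=\mathbf W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k.\tag{4}$$
Double stochasticity gives $\bar y_k=\bar g_k$, so
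$$\bar x_{k+1}=\bar x_k-\frac{r\bar g_k-\chi_k(\bar x_k-\bar z)}{h_{k+1}}.\tag{5}$$
The following identity is the purpose of the construction.

**Lemma 1.** *Let $S_k:=\sum_{l<k}\bar g_l$. Then $\bar x_k=\bar z-rS_k/h_k$ for $m\le k\le K$. In particular, $S_K=(\bar z-\bar x_K)/\gamma$.*

*Proof.* For $k<m$ we have $h_{k+1}=h_k+1$, so (5) reads $h_{k+1}\bar x_{k+1}-h_k\bar x_k=\bar x_k-r\bar g_k$. Summing gives $h_m(\bar x_m-\bar z)=-rS_m$. For $k\ge m$ we have $h_k=h_{k+1}+1$, so (5) reads $h_{k+1}(\bar x_{k+1}-\bar z)=h_k(\bar x_k-\bar z)-r\bar g_k$. The claim follows by induction. $\square$

### 2.2 DSGTD-BD with a warm start

A large offset $b$ suppresses disagreement between agents, but it requires a good initial point. A short pilot run supplies one.

**Algorithm 2** Warm-started DSGTD-BD

**Require:** even $K$, $r$, $b_0$, $\mathbf W$ and initial decisions. Set $K_0=2\lceil K^{1/3}\rceil$ and $K_1=K-K_0$.

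1. Run Algorithm 1 with horizon $K_0$ and $b=b_0$.
2. Starting from its outputs, run Algorithm 1 with horizon $K_1$ and $b=K_0$.

**Output:** the outputs $\hat x_i$ of the second run.

Both algorithms use $K$ samples per agent.

## 3 Convergence of DSGTD-BD

We first derive three pathwise estimates. Subsection 3.1 uses them to obtain a linear representation, and Subsection 3.2 uses them to obtain the normal approximation.

**Assumption 2. [Mean field and stochastic gradient]** There are $\mu,L,\sigma>0$, $M\ge0$ and matrices $J_i$ such that the following hold for all $i\in\mathcal V$ and $x\in\mathbb R^d$.

- (a) $R(x_{ps})=0$ and $\langle R(x),x-x_{ps}\rangle\ge\mu\|x-x_{ps}\|^2$.
- (b) $R_i$ is $L$-Lipschitz.
- (c) $\|R_i(x)-R_i(x_{ps})-J_i(x-x_{ps})\|\le M\|x-x_{ps}\|^2$.
- (d) $\mathbf E_{\xi\sim\mathcal D_i(x)}\|\nabla\ell_i(x;\xi)-R_i(x)\|^2\le\sigma^2(1+\|x-x_{ps}\|^2)$.

**Assumption 3. [Sub-Gaussian noise]** We have $\Sigma\succeq\lambda I$ for some $\lambda>0$. Each $\mathcal D_i(x)$ is the law of $T_i(x,\zeta)$, where $T_i$ is measurable and $\zeta\sim\mathcal P_i$. The noise $e_i(x,\zeta):=\nabla\ell_i(x;T_i(x,\zeta))-R_i(x)$ satisfies
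$$\mathbf E\exp\frac{\|e_i(x,\zeta)\|^2}{\sigma^2}\le\exp(1),\qquad\mathbf E\exp\frac{\|e_i(x,\zeta)-e_i(x_{ps},\zeta)\|^2}{\sigma^2\|x-x_{ps}\|^2}\le\exp(1)$$
for all $x$ and for all $x\ne x_{ps}$, respectively.

Conditions (a), (b) and (d) follow from the hypotheses of [7, 13]. Indeed, suppose that the averaged objective is $\mu_0$-strongly convex for frozen distributions, that $\nabla\ell_i$ is $L_0$-Lipschitz in $(x,\xi)$, and that $\mathcal D_i$ is $\epsilon_i$-Lipschitz in Wasserstein-1 distance, with $L_0\epsilon_{avg}<\mu_0$. Then one may take $\mu=\mu_0-L_0\epsilon_{avg}$ and $L=L_0(1+\epsilon_{\max})$.

Condition (c) follows from (b) if each $R_i$ has a Lipschitz Jacobian near $x_{ps}$; in [7] this is required only of their sum. Assumption 3 is used only in Subsection 3.2. Its tail conditions hold, for example, when $\nabla\ell_i$ is Lipschitz and $\xi$ is a Lipschitz function of $x$ plus a sub-Gaussian vector.

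Assumption 2 gives $J=\frac1n\sum_iJ_i$, $\|J_i\|_2\le L$ and $\langle Jv,v\rangle\ge\mu\|v\|^2$. Hence $\|J^{-1}\|_2\le1/\mu$ and $\mu\le L$. Throughout this section,
$$r\ge\frac3\mu,\qquad b\ge b_0:=\frac{200\,r(L^2+\sigma^2)}{\mu p^2}.\tag{6}$$
Sums over $k$ run from $0$ to $K-1$ unless stated otherwise. From (6),
$$\gamma_k\le\gamma\le\frac{\mu p^2}{200(L^2+\sigma^2)},\qquad b\ge\frac{600}{p^2},\qquad\sum_k\gamma_k\le2r\ln K,\qquad\sum_k\frac{\gamma_k^2}{\gamma^2}=\sum_k\frac{b^2}{h_{k+1}^2}\le3b.\tag{7}$$

Let $\mathbf g^*$ have rows $R_i(x_{ps})^\top$, so that $|\mathbf g^*|$ measures heterogeneity. We use two kinds of constants, neither of which depends on $K$.

- $C_0$ depends only on $d,\mu,L,M,\sigma,\lambda$ and $r$.
- $C$ is at most $C_0$ times a fixed power of $n+p^{-1}+|\mathbf g^*|+|\mathbf x^{in}-\mathbf 1x_{ps}^\top|$, where $\mathbf x^{in}$ is the initial point supplied by the user.

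The algorithms commute with translations, so all proofs in this section take $x_{ps}=0$. Put $e_{i,k}:=g_{i,k}-R_i(x_{i,k})$ and $\mathbf v_k:=\mathbf g_k-\mathbf g^*$. Define
$$X:=\sum_k|\mathbf x_k|^2,\qquad D:=\sum_k\frac{\gamma_k^2}{\gamma^2}|\mathbf e_k|^2,\qquad Q:=\sum_k\gamma_k\|\bar e_k\|^2,\qquad H:=-\sum_k\langle\bar x_k,\bar e_k\rangle,$$
$$G:=|\mathbf g^*|+\frac{|\mathbf x_0^\perp|}\gamma,\qquad Y:=\gamma G+\Big(\sum_k\gamma_k^2|\mathbf v_k|^2\Big)^{1/2}.$$
Since $|\mathbf v_k|\le L|\mathbf x_k|+|\mathbf e_k|$,
$$Y^2\le3\gamma^2(G^2+L^2X+D).\tag{8}$$

The first estimate controls disagreement. Its second inequality shows that, under gradient tracking, the disagreement cancels when summed over time.

**Lemma 2.** *Under Assumptions 1–2 and (6), Algorithm 1 satisfies*
$$\Big(\sum_{k=0}^K|\mathbf x_k^\perp|^2\Big)^{1/2}\le\frac{16Y}{p^2},\qquad\max_{l\le K}\Big|\sum_{k<l}\mathbf x_k^\perp\Big|\le\frac{76Y}{p^3}.$$

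*Proof.* If nonnegative sequences satisfy $a_{k+1}\le(1-p/2)a_k+f_k$, the triangle inequality gives
$$\|a\|\le\frac2p(a_0+\|f\|).\tag{9}$$
Set $\gamma_{-1}:=\gamma$. Note that $\gamma_k\le(1+1/b)\gamma_{k-1}$ and $\rho(1+1/b)\le1-p/2$.

Let $\mathbf u_k:=\mathbf y_k^\perp-\mathbf v_k^\perp$. Then $\mathbf u_0=\mathbf g^*$, and (4) gives
$$\mathbf u_{k+1}=\mathbf W\mathbf u_k+(\mathbf W-\mathbf I)\mathbf v_k^\perp=\mathbf u_k-(\mathbf I-\mathbf W)\mathbf y_k^\perp.\tag{10}$$
We also use (10) to define $\mathbf u_K$. By (3), the sequence $a_k:=\gamma_{k-1}|\mathbf u_k|$ satisfies the hypothesis of (9) with $f_k=2\gamma_k|\mathbf v_k|$. Therefore
$$\|a\|\le\frac{4Y}p,\qquad\Big(\sum_k\gamma_k^2|\mathbf y_k^\perp|^2\Big)^{1/2}\le\Big(1+\frac1b\Big)\|a\|+Y\le\frac{6Y}p.\tag{11}$$

Let $c_k:=|\mathbf x_k^\perp|$ for $0\le k\le K$. Jensen's inequality gives $m|\mathbf z^\perp|^2\le(b+1)\|c\|^2$, and (4) gives
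$$c_{k+1}\le(1-p/2)c_k+\gamma_k|\mathbf y_k^\perp|+\chi_k|\mathbf z^\perp|/b.$$
By (7), (9), (11) and $c_0\le Y$,
$$\|c\|\le\frac{14Y}{p^2}+\frac{2\sqrt{b+1}}{pb}\|c\|\le\frac{14Y}{p^2}+\frac{\|c\|}8.$$
This proves the first inequality.

For the second, summing (4) yields
$$(\mathbf I-\mathbf W)\sum_{k<l}\mathbf x_k^\perp=\mathbf x_0^\perp-\mathbf x_l^\perp-\mathbf W\sum_{k<l}\gamma_k\mathbf y_k^\perp+\mathbf W\sum_{k<l}\chi_k\frac{\mathbf x_k^\perp-\mathbf z^\perp}{h_{k+1}}.\tag{12}$$
By the Cauchy–Schwarz inequality, the last term has norm at most $(1+\sqrt{b+1})\sqrt{3/b}\,\|c\|\le2\|c\|$. By (10) and summation by parts,
$$(\mathbf I-\mathbf W)\sum_{k<l}\gamma_k\mathbf y_k^\perp=\gamma_{-1}\mathbf u_0-\gamma_{l-1}\mathbf u_l+\sum_{k<l}(\gamma_k-\gamma_{k-1})\mathbf u_k.$$
Since $|\gamma_k-\gamma_{k-1}|=\gamma_{k-1}/h_{k+1}$, the right-hand side has norm at most $3\|a\|$. Applying (3) twice, we obtain
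$$p\Big|\sum_{k<l}\mathbf x_k^\perp\Big|\le4\|c\|+\frac{3\|a\|}p\le\frac{76Y}{p^2}.\qquad\square$$

The second estimate shows that the repulsion from the anchor does not destabilize the iterates.

**Lemma 3.** *Let $\kappa:=3840L^2\gamma^2/(\mu p^4)$. Under the conditions of Lemma 2, $\kappa(L^2+\sigma^2)\le\mu/10$ and*
$$\frac{\|\bar x_K\|^2}\gamma+\frac{3\mu}5X\le\frac{3\|\bar x_0\|^2}\gamma+\kappa(G^2+D)+3Q+2H.$$

*Proof.* The bound on $\kappa$ follows from (7). By Jensen's inequality,
$$m\|\bar z\|^2\le h_m\|\bar z\|^2\le b\|\bar x_0\|^2+\sum_{k<m}\|\bar x_k\|^2.\tag{13}$$
Let $\omega_k:=r\bar g_k-\chi_k(\bar x_k-\bar z)$. From (5) and $h_{k+1}=h_k+1-2\chi_k$,
$$h_{k+1}\|\bar x_{k+1}\|^2-h_k\|\bar x_k\|^2=\big(\|\bar x_k\|^2-2\chi_k\langle\bar x_k,\bar z\rangle\big)-2r\langle\bar x_k,\bar g_k\rangle+\frac{\|\omega_k\|^2}{h_{k+1}}.$$
We sum the three terms separately, writing $\bar X:=\sum_k\|\bar x_k\|^2$.

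The first term is at most $(1+\chi_k)\|\bar x_k\|^2+\chi_k\|\bar z\|^2$. By (13), its sum is at most $2\bar X+b\|\bar x_0\|^2\le r\mu\bar X+b\|\bar x_0\|^2$.

For the second term, $\|\bar g_k-R(\bar x_k)-\bar e_k\|\le Lc_k$. By Assumption 2(a) and Young's inequality, its sum is at most $-\frac74r\mu\bar X+\frac{4rL^2}\mu\|c\|^2+2rH$.

For the third term, $rL\ge2$ gives $\|\omega_k\|\le\frac32rL|\mathbf x_k|+r\|\bar e_k\|+\chi_k\|\bar z\|$. By (13), its sum is at most
$$\frac{27}4rL^2\gamma X+3rQ+3\|\bar x_0\|^2+\frac{3X}b\le8rL^2\gamma X+3rQ+3\|\bar x_0\|^2.$$

Add these bounds, use $X\le\bar X+\|c\|^2$ and divide by $r$. This gives
$$\frac{\|\bar x_K\|^2}\gamma+\frac{3\mu}4X\le\frac{3\|\bar x_0\|^2}\gamma+\frac{5L^2}\mu\|c\|^2+8L^2\gamma X+3Q+2H.$$
Lemma 2 and (8) give $\frac{5L^2}\mu\|c\|^2\le\kappa(G^2+L^2X+D)$. The claim follows because $\kappa L^2+8L^2\gamma\le0.14\mu$. $\square$

**Lemma 4.** *Under the conditions of Lemma 2, every $i\in\mathcal V$ satisfies*
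$$\Big\|KJ\hat x_i+\sum_k\bar e_k-S_K\Big\|\le MX+\frac{152\sqrt n\,LY}{p^3}.$$

*Proof.* Assumption 2(c) gives
$$\bar g_k=J\bar x_k+\bar e_k+\psi_k+f_k,\qquad\psi_k:=\frac1n\sum_jJ_j(x_{j,k}-\bar x_k),\qquad\|f_k\|\le M|\mathbf x_k|^2.\tag{14}$$
By Lemma 2,
$$\max_{l\le K}\Big\|\sum_{k<l}\psi_k\Big\|\le\frac{76LY}{p^3},\qquad\Big\|K\hat x_i-\sum_k\bar x_k\Big\|\le\frac{76\sqrt n\,Y}{p^3}.\tag{15}$$
Summing (14) over $k$ proves the claim. $\square$

### 3.1 Linear representation

Define the remainder of agent $i$ by
$$\Delta_i:=\hat x_i-x_{ps}+\frac1{nK}J^{-1}\sum_k\sum_{j=1}^ne_{j,k}.\tag{16}$$

**Theorem 1.** *Suppose that Assumptions 1–2 hold, $r\ge3/\mu$ and $b=b_0$. For every even $K\ge2$ and every $i\in\mathcal V$, Algorithm 1 satisfies*
$$\mathbf E\|\Delta_i\|\le\frac{13Mr\sigma^2}{\mu^2}\cdot\frac{\ln K}{nK}+\frac{C\sqrt{\ln K}}K,$$
*where $C$ does not depend on $d$ or $\lambda$.*

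*Proof.* By induction, all iterates have finite second moments, so $\mathbf EH=0$. Assumption 2(d), independence across agents and (7) give
$$\mathbf ED\le\sigma^2(3b+\mathbf EX),\qquad\mathbf EQ\le\frac{\sigma^2}n(2r\ln K+\gamma\mathbf EX).$$
Take expectations in Lemma 3. Since $\kappa\sigma^2+3\gamma\sigma^2\le0.115\mu$, we obtain
$$\mathbf EX\le\frac{13r\sigma^2\ln K}{\mu n}+C,\qquad\mathbf ED+\mathbf E\|\bar x_K\|^2\le C\ln K.$$
Lemmas 1 and 4, together with (8) and (13), give the pathwise bound
$$K\|\Delta_i\|\le\frac M\mu X+C\big(1+X+D+\|\bar x_K\|^2\big)^{1/2}.\tag{17}$$
Take expectations and apply Jensen's inequality. $\square$

The leading term in Theorem 1 involves neither $\mathbf W$ nor $\mathbf g^*$. The next result shows that this is due to gradient tracking.

**Proposition 1.** *Let $n=2$, $d=1$, $w_{12}=(1-\rho)/2$ and $\ell_i(x;\xi)=(x-\xi)^2/2$. Let*
$$\mathcal D_1(x)=\mathcal N(-x/2-\beta,1),\qquad\mathcal D_2(x)=\mathcal N(x/2+\beta,1),$$
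*so that $x_{ps}=0$ and $M=0$. Run Algorithm 1 from $\mathbf x_0=0$ with the parameters of Theorem 1, but with $\mathbf y_k$ replaced by $\mathbf g_k$. Then*
$$\mathbf E\frac{\hat x_1+\hat x_2}2=\frac{r\rho\beta}{1-\rho}\cdot\frac{\ln K}K+\mathcal O\Big(\frac1K\Big).$$

*Proof.* The recursion is affine, so the expected iterates follow the noise-free recursion, which we now consider. Lemma 1 is unchanged. Since $\mathbf y_k^\perp=\mathbf g^*+\mathbf v_k^\perp$, the bound $6Y/p$ in (11) holds after $G$ is replaced by $\sqrt{3b}\,G$. With this replacement, the first inequality of Lemma 2 and Lemma 3 remain valid. Thus $X$, $\|c\|$ and $S_K$ are $\mathcal O(1)$.

Let $s_k:=(x_{1,k}-x_{2,k})/2$. Equation (12), the Cauchy–Schwarz inequality and $\sum_k\gamma_k=2r\ln K+\mathcal O(1)$ give
$$(1-\rho)\sum_ks_k=-\rho\sum_k\gamma_k\Big(\beta+\frac{\bar x_k}2+s_k\Big)+\mathcal O(1)=-2r\rho\beta\ln K+\mathcal O(1).$$
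Finally, $\bar g_k=\bar x_k+s_k/2$, so $\sum_k\bar x_k=S_K-\frac12\sum_ks_k$. $\square$

On the same problem, Theorem 1 bounds the bias with gradient tracking by $\mathcal O(\sqrt{\ln K}/K)$.

### 3.2 Normal approximation

Under Assumption 3, we realize the samples as $\xi_{i,k}=T_i(x_{i,k},\zeta_{i,k})$ with independent $\zeta_{i,k}\sim\mathcal P_i$, and we put $e^*_{i,k}:=e_i(x_{ps},\zeta_{i,k})$.

**Lemma 5.** *Suppose that Assumptions 1–3 and (6) hold. Fix $\mathbf x_0$, a number $t\ge\ln K$ and matrices $B_k$ with $\|B_k\|_2\le2$. With probability at least $1-(4d+3)\exp(-t)$, Algorithm 1 satisfies*
$$X+\frac{\|\bar x_K\|^2}\gamma\le C_0\Big(b\|\bar x_0\|^2+\frac tn+\kappa(G^2+b)\Big),\qquad D\le\sigma^2\Big(3b+\frac tn\Big),$$
$$\Big\|\sum_k\bar e_k\Big\|\le C_0\sqrt{\frac{Kt}n},\qquad\Big\|\sum_kB_k(\bar e_k-\bar e_k^*)\Big\|\le C_0\Big(X+\frac tn\Big).$$

*Proof.* We apply Lemma 6(iii) to five kinds of pairs $(\alpha_k,\beta_k)$. Below, $v$ ranges over the $2d$ signed coordinate vectors, $s_1:=n\mu/(20\sigma^2)$ and $s_2:=\sqrt{nt/K}/\sigma$.

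| $\alpha_k$ | $\beta_k$ | Resulting bound |
|---|---|---|
| $-s_1\langle\bar x_k,\bar e_k\rangle$ | $s_1^2\sigma^2\lVert\bar x_k\rVert^2/n$ | $H\le\frac{\mu X}{20}+\frac{20\sigma^2t}{n\mu}$ |
| $\frac{\gamma_k}\gamma\cdot\frac{n\lVert\bar e_k\rVert^2}{8d\sigma^2}$ | $\gamma_k/\gamma$ | $Q\le24dr\sigma^2t/n$ |
| $\frac{\gamma_k^2}{\gamma^2}\cdot\frac{n\lvert\mathbf e_k\rvert^2}{\sigma^2}$ | $n\gamma_k^2/\gamma^2$ | $D\le\sigma^2(3b+t/n)$ |
| $s_2\langle v,\bar e_k\rangle$ | $s_2^2\sigma^2/n$ | $\langle v,\sum_k\bar e_k\rangle\le2\sigma\sqrt{Kt/n}$ |
| $n\langle v,B_k(\bar e_k-\bar e_k^*)\rangle$ | $4n\sigma^2\lvert\mathbf x_k\rvert^2$ | $\langle v,\sum_kB_k(\bar e_k-\bar e_k^*)\rangle\le4\sigma^2X+t/n$ |

Each pair satisfies $\mathbf E[\exp\alpha_k\mid\mathcal F_k]\le\exp\beta_k$. For the first, fourth and fifth rows, this follows from Lemma 6(i) and independence across agents. For the third row, it follows from independence and Jensen's inequality.

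For the second row, apply Lemma 6(i) and (ii) to each coordinate of $\sqrt n\,\bar e_k$. Convexity gives $\mathbf E[\exp(n\|\bar e_k\|^2/(8d\sigma^2))\mid\mathcal F_k]\le\sqrt2$, and Jensen's inequality handles the power $\gamma_k/\gamma\le1$.

A union bound and Lemma 3 finish the proof. $\square$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $r$ and $b_0$ be as in (6). For every even $K\ge b_0^3$ and every $i\in\mathcal V$, Algorithm 2 satisfies*
$$d_{\mathcal C}\Big(\sqrt{nK}(\hat x_i-x_{ps}),\ \mathcal N(0,V)\Big)\le\frac{C_0\ln K}{\sqrt{nK}}+\frac{C\ln^2K}{K^{2/3}}.\tag{18}$$

*Proof.* Put $t:=\ln K$. We apply Lemma 5 to the pilot run and then, conditionally on the pilot, to the second run. The exceptional events have total probability at most $C_0/K$. In Steps 1–3 we work outside them.

*Step 1: the pilot run.* Lemma 5 and (17) give $K_0\|\Delta_j\|\le Ct$ for every agent $j$. The linear term in (16) is common to all agents and has norm at most $C_0\sqrt{t/(nK_0)}$.

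From now on, all symbols refer to the second run, which has horizon $K_1=2m\ge K/2$ and offset $b=K_0\ge b_0$. Its initial point satisfies
$$b\|\bar x_0\|^2\le\frac{C_0t}n+\frac{Ct^2}b,\qquad|\mathbf x_0^\perp|\le\frac{Ct}b.$$
In particular, $G\le Ct$.

*Step 2: the second run.* Here $\kappa\le C/b^2$. Lemma 5, (8) and (13) give
$$X\le\frac{C_0t}n+\frac{Ct^2}b,\qquad Y\le\frac{Ct}{\sqrt b},\qquad\|\bar z\|\le\frac{Ct}{\sqrt K}.\tag{19}$$

*Step 3: the final gradient sum.* Since $b$ is large, $S_{K_1}$ is no longer negligible. We show that it is almost linear in the noise. By Lemma 1 and (14),
$$S_{k+1}=\Big(I-\frac{rJ}{h_k}\Big)S_k+J\bar z+\bar e_k+\psi_k+f_k,\qquad m\le k<K_1.$$
For $m-1\le k<K_1$, define $A_k:=\prod_{l=k+1}^{K_1-1}(I-rJ/h_l)$. Then
$$S_{K_1}=A_{m-1}S_m+\sum_{k\ge m}A_k(J\bar z+\bar e_k+\psi_k+f_k).\tag{20}$$
By (6) and (7),
$$\Big\|I-\frac{rJ}{h_l}\Big\|_2^2\le1-\frac{2r\mu}{h_l}+\frac{r^2L^2}{h_l^2}\le1-\frac4{h_l}\le\Big(1-\frac2{h_l}\Big)^2.$$
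The resulting product telescopes, so
$$\|A_k\|_2\le\frac{b(b-1)}{h_{k+1}(h_{k+1}-1)}\le\frac{b^2}{h_{k+1}^2},\qquad\sum_{k\ge m}\|A_k\|_2\le3b.\tag{21}$$

We bound the terms of (20) that do not involve $\bar e_k$.

- Lemma 1 and $\|\bar x_m\|^2\le X$ give $\|S_m\|\le Cth_m$. Hence $\|A_{m-1}S_m\|\le Ctb^2/K$.
- By (19) and (21), $\|\sum_{k\ge m}A_kJ\bar z\|\le Ctb/\sqrt K$.
- We have $\sum_{k\ge m}\|A_k-A_{k-1}\|_2\le\gamma L\sum_{k\ge m}\|A_k\|_2\le3rL$. Summation by parts and (15) give $\|\sum_{k\ge m}A_k\psi_k\|\le CY\le Ct/\sqrt b$.
- Finally, $\|\sum_{k\ge m}A_kf_k\|\le MX$.

Since $b$ has order $K^{1/3}$,
$$\Big\|S_{K_1}-\sum_{k\ge m}A_k\bar e_k\Big\|\le MX+CtK^{-1/6}.$$
Set $B_k:=I$ for $k<m$ and $B_k:=I-A_k$ for $k\ge m$. These deterministic matrices are the ones used in Lemma 5. Combining the last display with Lemmas 4 and 5 and (19) gives
$$\Big\|K_1J\hat x_i+\sum_kB_k\bar e_k^*\Big\|\le\frac{C_0t}n+Ct^2K^{-1/6}.$$
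Consequently,
$$\big\|\sqrt{nK}\,\hat x_i-T\big\|\le\frac{C_0t}{\sqrt{nK}}+\frac{Ct^2}{K^{2/3}},\qquad T:=-\frac{\sqrt{nK}}{K_1}J^{-1}\sum_kB_k\bar e_k^*.\tag{22}$$

*Step 4: the linear statistic.* The vector $T$ is a sum of $nK_1$ independent centered vectors, each with third absolute moment at most $C_0(nK)^{-3/2}$. Its covariance is
$$V_K=\frac K{K_1^2}\sum_kJ^{-1}B_k\Sigma B_k^\top J^{-\top}.$$
By (21), $\|V_K-V\|_2\le C_0b/K\le C_0K^{-2/3}$. Also $V\succeq(\lambda/L^2)I$. We may assume $V_K\succeq V/2$, since otherwise $K\le C_0$ and (18) is trivial.

By Pinsker's inequality, $\mathcal N(0,V_K)$ and $\mathcal N(0,V)$ are within $C_0K^{-2/3}$ in total variation. Lemma 7(i) gives $d_{\mathcal C}(T,\mathcal N(0,V_K))\le C_0/\sqrt{nK}$. Multiplying by $V^{-1/2}$ and applying Lemma 7(ii) to (22) proves (18). $\square$

The first term of (18) dominates once $K$ exceeds a polynomial in $n$, $(1-\rho)^{-1}$, the heterogeneity and the initial error. Beyond that point, the bound no longer depends on the network.

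Theorem 2 can be combined with Student intervals from independent runs, a device used for static problems in [24].

**Corollary 1.** *Under the conditions of Theorem 2, run Algorithm 2 independently $\nu\ge2$ times. Fix $v\ne0$, and let $\bar\vartheta$ and $s$ be the sample mean and sample standard deviation of the $\nu$ values of $\langle v,\hat x_i\rangle$. Let $t_\alpha$ be the $1-\alpha/2$ quantile of Student's distribution with $\nu-1$ degrees of freedom. Then the probability that $\bar\vartheta\pm t_\alpha s/\sqrt\nu$ covers $\langle v,x_{ps}\rangle$ differs from $1-\alpha$ by at most $2\nu$ times the right-hand side of (18).*

*Proof.* The sample standard deviation is a seminorm. In terms of the $\nu$ standardized errors, non-coverage is therefore the union of two disjoint convex sets. Replace the errors by standard normal variables one at a time. Each one-dimensional section of a convex set is an interval, so each replacement changes the probability of that set by at most the bound in (18). For normal errors, the coverage is exactly $1-\alpha$. $\square$

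## 4 Lower bounds

We now show that the logarithms in Theorems 1 and 2 are necessary. The hard problems are nonlinear versions of the Gaussian mean estimation example in [7, 13]. Let $\mathcal G$ be the family with $d=1$ and
$$\ell_i(x;\xi)=\frac{(x-\xi)^2}2,\qquad\mathcal D_i(x)=\mathcal N\big(\theta+q_\tau(x-\theta),1\big),\qquad q_\tau(u):=\frac{\tau^2u^2}{\tau^2+u^2},$$
where $\theta\in[0,2]$, $\tau\in[0,\frac12]$ and $q_0:=0$. We call a problem static if $\tau=0$. Direct calculation gives
$$\tfrac12\min\{u^2,\tau^2\}\le q_\tau(u)\le\min\{u^2,\tau^2\},\qquad|q_\tau'|\le\tau,\qquad|q_\tau''|\le2.\tag{23}$$
Every problem in $\mathcal G$ thus satisfies Assumptions 2–3 with $\mu=\frac12$, $L=\frac32$, $M=1$, $\sigma=2$ and $\lambda=1$. Moreover, $x_{ps}=\theta$ and $J=V=1$.

A *procedure with $N$ samples* chooses $x_k$ as a measurable function of a random seed and $\xi_1,\dots,\xi_{k-1}$, and then observes $\xi_k\sim\mathcal D_1(x_k)$. After $N$ steps, it outputs any measurable function $\hat x$ of the seed and the data. Since the agents in $\mathcal G$ are identical, this includes every distributed method with $N=nK$. Let $\Delta$ denote the remainder (16) of the procedure, and put
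$$\mathrm{err}:=d_{\mathcal C}\big(\sqrt N(\hat x-\theta),\mathcal N(0,1)\big).$$
On static problems, the sample mean has $\mathrm{err}=0$ and $\Delta=0$.

**Theorem 3.** *There are absolute constants $c_1,c_2,c_3,N_0>0$ such that every procedure with $N$ samples has the following properties.*

*(i) If $\delta\in[1/N,1]$ and $\mathrm{err}\le\delta$ on all static problems in $\mathcal G$, then*
$$\sup_{\mathcal G}\Big|\mathbf P(\hat x>x_{ps})-\frac12\Big|\ge\frac{c_1\ln(1/\delta)-c_2}{\sqrt N}.$$

*(ii) If $N\ge N_0$, then*
$$\sup_{\mathcal G}\mathrm{err}\ge\frac{c_3\ln N}{\sqrt N},\qquad\sup_{\mathcal G}\mathbf E|\Delta|\ge\frac{c_3\ln N}N.$$

*Proof.* Part (i). Put $\eta:=\delta^{1/4}$, so that $N\ge\eta^{-4}$. We may assume $\eta\le\frac14$, since otherwise the claim is trivial for large $c_2$. Choose
$$\tau^2:=\frac1{\eta N}\le\frac1{64},\qquad l:=\lfloor\sqrt\eta N\rfloor\le\frac N2.$$
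Let $\mathbf P_\theta$ and $\tilde{\mathbf P}_\theta$ be the laws of the seed and the data on the problems $(\theta,0)$ and $(\theta,\tau)$. Define
$$q_k:=q_\tau(x_k-\theta)\in[0,\tau^2],\qquad U:=\sum_{k=1}^lq_k\in[0,\eta^{-1/2}].$$
The likelihood ratio of $\tilde{\mathbf P}_\theta$ to $\mathbf P_\theta$ is
$$\Lambda=\exp\sum_{k=1}^N\Big(q_k(\xi_k-\theta)-\frac{q_k^2}2\Big).$$
Each $q_k$ is determined before $\xi_k$ is drawn, so $\mathbf E_\theta\Lambda^2\le\exp(N\tau^4)$. Since $N\tau^4=1/(\eta^2N)\le\eta^2$,
$$\mathbf E_\theta(\Lambda-1)^2\le\frac2{\eta^2N},\qquad\mathbf E_\theta\big[U|\Lambda-1|\big]\le\sqrt{2\eta}\le1.\tag{24}$$

*Step 1: every procedure accumulates a logarithmic shift.* Fix $k$ with $\eta N\le k\le l$, and let $s:=k^{-1/2}\le\tau$. By Pinsker's inequality, the laws of $x_k$ under $\mathbf P_\theta$ and $\mathbf P_{\theta+s}$ are within $\frac12$ in total variation. Hence
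$$\mathbf P_\theta(|x_k-\theta|\ge s/2)+\mathbf P_{\theta+s}(|x_k-\theta-s|\ge s/2)\ge\frac12.$$
Integrating over $\theta\in[0,1-s]$ gives $\int_0^1\mathbf P_\theta(|x_k-\theta|\ge s/2)\,d\theta\ge\frac18$. On this event, (23) gives $q_k\ge1/(8k)$. Therefore
$$\int_0^1\mathbf E_\theta U\,d\theta\ge\frac1{64}\sum_{\eta N\le k\le l}\frac1k\ge\frac1{64}\ln\frac1{2\sqrt\eta}.$$
We can thus fix $\theta\in[0,1]$ such that
$$\mathbf E_\theta U\ge\frac{\ln(1/\delta)}{512}-1.\tag{25}$$
By (24), $\tilde{\mathbf E}_\theta U\ge\mathbf E_\theta U-1$.

*Step 2: the shift biases the sample mean.* Let $Z:=N^{-1/2}\sum_{k=1}^N(\xi_k-\theta)$ and $B:=\{Z>0\}$. Under $\tilde{\mathbf P}_\theta$, the variables $\varepsilon_k:=\xi_k-\theta-q_k$ are independent standard normal and independent of the seed. Put $S:=\sum_{k\le l}\varepsilon_k$. Since $q_k\ge0$, the event $B$ contains $\{S+U+\sum_{k>l}\varepsilon_k>0\}$. Conditioning on the first $l$ steps gives
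$$\tilde{\mathbf P}_\theta(B)-\frac12\ge\tilde{\mathbf E}_\theta\Big[\Phi\Big(\frac{S+U}{\sqrt{N-l}}\Big)-\Phi\Big(\frac S{\sqrt{N-l}}\Big)\Big]\ge\frac{\varphi(2)}{\sqrt N}\,\tilde{\mathbf E}_\theta\big[U\mathbf 1_{\{S^2\le N-l\}}\big].$$
The last inequality uses $0\le U\le\sqrt{N-l}$. By Chebyshev's inequality, $\tilde{\mathbf P}_\theta(S^2>N-l)\le2\sqrt\eta$. Removing the indicator therefore changes the expectation by at most $2$. With (25), we obtain
$$\tilde{\mathbf P}_\theta(B)-\mathbf P_\theta(B)\ge\frac{\varphi(2)}{\sqrt N}\Big(\frac{\ln(1/\delta)}{512}-4\Big).\tag{26}$$

*Step 3: an accurate procedure must follow the sample mean.* We use a quantitative form of the Neyman–Pearson argument. Let $A:=\{\hat x>\theta\}$ and $\theta':=\theta+N^{-1/2}$. We have $\mathbf P_\theta(B)=\frac12$ and $\mathbf P_{\theta'}(B)=\Phi(1)$. By hypothesis, the probabilities of $A$ under these two laws are within $\delta$ of the same values. Since $d\mathbf P_{\theta'}/d\mathbf P_\theta=\exp(Z-\frac12)$,
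$$\mathbf E_\theta\big[\mathbf 1_{A\triangle B}\,|\exp(Z)-1|\big]=\mathbf E_\theta\big[(\mathbf 1_B-\mathbf 1_A)(\exp(Z)-1)\big]\le\big(\exp(\tfrac12)+1\big)\delta\le3\delta.$$
If $|Z|>\sqrt\delta$, then $|\exp(Z)-1|\ge\sqrt\delta/2$. Also $\mathbf P_\theta(|Z|\le\sqrt\delta)\le\sqrt\delta$. It follows that
$$\mathbf P_\theta(A\triangle B)\le7\sqrt\delta=7\eta^2.\tag{27}$$

*Step 4: the procedure inherits the bias.* We have
$$\tilde{\mathbf P}_\theta(A)-\mathbf P_\theta(A)=\tilde{\mathbf P}_\theta(B)-\mathbf P_\theta(B)+\mathbf E_\theta\big[(\mathbf 1_A-\mathbf 1_B)(\Lambda-1)\big].$$
By (24), (27) and the Cauchy–Schwarz inequality, the last term has absolute value at most $\sqrt{14/N}$. Thus (26) gives
$$\tilde{\mathbf P}_\theta(A)-\mathbf P_\theta(A)\ge\frac1{\sqrt N}\Big(\frac{\varphi(2)\ln(1/\delta)}{512}-5\Big).$$
Both problems have $x_{ps}=\theta$. One of the two probabilities differs from $\frac12$ by at least half of this amount, which proves (i).

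Part (ii). If $\sup_{\mathcal G}\mathrm{err}>N^{-1/3}$, the first claim holds for large $N$. Otherwise, it follows from (i) with $\delta=N^{-1/3}$.

For the second claim, note that (24) and (25) do not use the hypothesis on $\mathrm{err}$. We use them with $\delta=1/N$. Let $\bar\xi$ be the sample mean. The remainder equals $\hat x-\bar\xi$ on the problem $(\theta,0)$, and it equals $\hat x-\bar\xi+\frac1N\sum_{k=1}^Nq_k$ on the problem $(\theta,\tau)$. These two functions of the data differ by at least $U/N$. Hence
$$\mathbf E_\theta|\Delta|+\tilde{\mathbf E}_\theta|\Delta|\ge\frac{\mathbf E_\theta[U\min\{1,\Lambda\}]}N\ge\frac1N\Big(\frac{\ln N}{512}-2\Big).\qquad\square$$

The distribution map used for the first claim of (ii) has Lipschitz constant at most $\tau=N^{-11/24}$. The logarithm therefore persists under any fixed positive bound on the sensitivity of the distributions. Combining the upper and lower bounds gives the minimax rate.

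**Corollary 2.** *Fix $n$ and $\mathbf W$ satisfying Assumption 1. Let $\mathcal E_K$ be the infimum of $\sup_{\mathcal G}\max_i d_{\mathcal C}(\sqrt{nK}(\hat x_i-x_{ps}),\mathcal N(0,V))$ over all methods that use $K$ samples per agent and $K$ communication rounds. There are absolute constants $c_3,c_4>0$ such that, for all sufficiently large even $K$,*
$$c_3\frac{\ln(nK)}{\sqrt{nK}}\le\mathcal E_K\le c_4\frac{\ln(nK)}{\sqrt{nK}}.$$

*Proof.* The lower bound is Theorem 3(ii). For the upper bound, apply Theorem 2 with $r=6$ and initial point $0$. On $\mathcal G$, the constant $C_0$ is absolute and $C$ depends only on $n$ and $\rho$. $\square$

## 5 Conclusion

We have shown that the efficient normal limit for the performative stable solution can be approached at the rate $\ln N/\sqrt N$, and that no procedure approaches it faster uniformly over problems with a Lipschitz Jacobian. A gradient tracking method attains this rate at every agent, with a leading constant that does not depend on the network. The logarithm arises because a procedure must deploy inexact decisions while it learns. The resulting distribution shifts are too small to detect, but their sum biases every efficient estimator.

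The results have three limitations. DSGTD-BD takes as inputs the horizon and bounds on $\mu$, $L$, $\sigma$ and $\rho$. Theorem 2 assumes sub-Gaussian noise, and its transient term has not been optimized. Finally, Theorem 3 does not exclude the rate $1/\sqrt N$ under uniform bounds on higher derivatives of the mean field.

## Appendix

### A Preliminary Results and Technical Lemmas

The following facts are standard.

**Lemma 6.**

*(i) If $\mathbf EZ=0$ and $\mathbf E\exp(Z^2/s^2)\le\exp(1)$, then $\mathbf E\exp(uZ)\le\exp(u^2s^2)$ for all real $u$.*

*(ii) If $\mathbf E\exp(uZ)\le\exp(u^2s^2)$ for all real $u$, then $\mathbf E\exp(Z^2/(8s^2))\le\sqrt2$.*

*(iii) Let $\alpha_k$ be $\mathcal F_{k+1}$-measurable and $\beta_k$ be $\mathcal F_k$-measurable, with $\mathbf E[\exp\alpha_k\mid\mathcal F_k]\le\exp\beta_k$. Then $\sum_k\alpha_k\le\sum_k\beta_k+t$ with probability at least $1-\exp(-t)$.*

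*Proof.* (i) If $|u|s\le1$, use $\exp(x)\le x+\exp(x^2)$ and Jensen's inequality. Otherwise, use $uZ\le u^2s^2/2+Z^2/(2s^2)$.

(ii) Let $g$ be an independent standard normal variable. Then $\mathbf E\exp(Z^2/(8s^2))=\mathbf E\exp(gZ/(2s))\le\mathbf E\exp(g^2/4)=\sqrt2$.

(iii) Apply Markov's inequality to the supermartingale $\exp\sum_{l<k}(\alpha_l-\beta_l)$. $\square$

**Lemma 7.** *There is an absolute constant $c$ with the following properties.*

*(i) [4] If $Z_1,\dots,Z_N$ are independent centered vectors in $\mathbb R^d$ whose sum has invertible covariance $\Gamma$, then*
$$d_{\mathcal C}\Big(\sum_jZ_j,\mathcal N(0,\Gamma)\Big)\le cd^{1/4}\sum_j\mathbf E\|\Gamma^{-1/2}Z_j\|^3.$$

*(ii) For random vectors $T,T'$ in $\mathbb R^d$ and $\varepsilon>0$,*
$$d_{\mathcal C}(T',\mathcal N(0,I))\le d_{\mathcal C}(T,\mathcal N(0,I))+cd^{1/4}\varepsilon+\mathbf P(\|T-T'\|>\varepsilon).$$

*Proof of (ii).* The outer and inner $\varepsilon$-parallel sets of a convex set $A$ are convex. The Gaussian surface area of a convex set is at most $4d^{1/4}$ [2], so their Gaussian measures differ from that of $A$ by at most $4d^{1/4}\varepsilon$. Suppose that $\|T-T'\|\le\varepsilon$. If $T'\in A$, then $T$ lies in the outer set. If $T$ lies in the inner set, then $T'\in A$. $\square$
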